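# A Sharp Sample-Size Threshold for the Consistency of Bayesian Inversion in a Stochastic Parabolic Source Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian recovery of the source $f$ in $du=Au\,dt+R(t)f\,dt+g\,dw$ on a smooth bounded domain in $\mathbb R^d$. The data are $N^2$ terminal states, whose mean is measured in white noise of level $\varepsilon$, with $N\to\infty$ as $\varepsilon\to0$. The likelihood is exact and $g$ is known, but the prior may not depend on $g$. For $f\in L^2$, $g\in H^2\cap H_0^1$ and $L^2$ loss, we find the threshold $N\asymp\varepsilon^{-(d-2)/(d+4)}$. Above it, suitable Gaussian priors are consistent at every pair $(f,g)$. Below it, every family of priors, however it depends on $N$ and $\varepsilon$, is inconsistent at a Baire-generic pair. We obtain the corresponding thresholds in Sobolev spaces. We also prove that one fixed prior can be consistent for all pairs and all growth rates of $N$ if and only if $d=1$. For fixed nondegenerate Gaussian priors, the failure passes to the MAP estimator and to Gaussian variational approximations. Replacing the exact noise covariance by a scalar one restores consistency for diagonal Gaussian priors in every dimension.

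## 1. Introduction

Inverse source problems for stochastic partial differential equations are usually solved from the moments of the data. For example, the expectation and covariance of the terminal state determine the sources of stochastic fractional diffusion equations, up to a sign [2, 3]. With finitely many observations one also needs a measure of uncertainty, which the Bayesian approach [4] provides.

Song and Zhang [1] applied this approach to a parabolic equation driven by one Brownian motion. They observed that the covariance of the data is severely ill-conditioned and reported that maximum a posteriori (MAP) estimation becomes unstable. They proposed a weighting formula that gradually replaces this covariance by a scalar matrix. Their work leads to three questions.

- **Q1:** Is the instability only numerical, or does the exact posterior fail? Can a better prior prevent the failure?
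- **Q2:** How many observations does Bayesian inversion need?
- **Q3:** What happens to MAP estimation and variational inference, and does reweighting help?

We consider the model of [1],

$$
\begin{cases}
du=Au\,dt+R(t)f(x)\,dt+g(x)\,dw(t), & (x,t)\in D\times(0,T],\\
u=0, & (x,t)\in\partial D\times(0,T],\\
u=u_0, & t=0 .
\end{cases}\tag{1.1}
$$

Here $D\subset\mathbb R^d$ is a smooth bounded domain. The operator $A=\nabla\cdot(a\nabla)-c$ is symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar D)$ and $c\ge0$. The function $R\in L^\infty(0,T)$ has a positive lower bound, $u_0,g\in L^2(D)$, and everything except $f$ is known.

We observe $N^2$ independent copies of $u(\cdot,T)$, each in independent spatial white noise of level $N\varepsilon$. Their mean is sufficient and carries white noise of level $\varepsilon$. This is the usual idealization of many noisy point measurements [5]. A *design* is a function $N=N(\varepsilon)\ge1$ that tends to infinity as $\varepsilon\downarrow0$.

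Let $\dot H^q$ be the Hilbert scale of $-A$, so that $\dot H^0=L^2$ and $\dot H^2=H^2\cap H^1_0$. Priors are Borel probability measures on $\dot H^{-2}$, and **they do not depend on $g$ or on the data**. The posterior is *consistent in $\dot H^q$ at $(f,g)$* if

$$
\mathbb E_{f,g}\int \min\{1,\|f'-f\|_q\}\,\Pi_\varepsilon(df'\mid Y)\longrightarrow0\qquad(\varepsilon\downarrow 0),
$$

where $Y$ denotes the data. A set is *meagre* if it is a countable union of nowhere dense sets.

**Our main results are the following.**

**Theorem 1.1 (sharp threshold).** *Let $s\ge0$ and $-2\le q\le s$. Fix a design and put*

$$
\nu=\frac{d-2-2(s-q)}{d+4+2q}.
$$

*(i) If $N\varepsilon^{\nu}\to\infty$, there are Gaussian priors $\Pi_\varepsilon$ whose posteriors are consistent in $\dot H^q$ at every $(f,g)\in\dot H^s\times\dot H^{q+2}$.*

*(ii) If $\liminf N\varepsilon^{\nu}=0$, then for every family of priors $\Pi_\varepsilon$, the pairs $(f,g)$ at which the posterior is consistent in $\dot H^q$ form a meagre subset of $\dot H^s\times\dot H^{s+2}$.*

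For $L^2$ sources and $L^2$ loss in three dimensions, the threshold is $N\asymp\varepsilon^{-1/7}$. A more precise instrument therefore forces Bayesian inversion to use more samples, although simple estimators need only $N\to\infty$ (Proposition 5.2).

Usually the prior is fixed once and for all. The obstruction then appears already in dimension two, for sources of any smoothness, and in the weak norm of $\dot H^{-2}$.

**Theorem 1.2 (fixed priors).** *Let $s\ge0$ and $\nu_0=(d-2)/(d+4+2s)$.*

*(i) If $d=1$, the prior $\mathcal N(0,(-A)^{-s-1})$ is consistent in $\dot H^s$ at every $(f,g)\in\dot H^s\times L^2$, for every design.*

*(ii) Suppose that $d=2$ and $N^2=o(\log\log(1/\varepsilon))$, or that $d\ge3$ and $\liminf N\varepsilon^{\nu_0}=0$. Let $\Pi$ be any fixed prior on $\dot H^s$. Then the pairs $(f,g)$ with $f\in\operatorname{supp}\Pi$ at which the posterior is consistent in $\dot H^{-2}$ form a meagre subset of $\dot H^s\times\dot H^{s+2}$.*

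*(iii) If $d\ge2$, one fixed Gaussian prior on $\dot H^s$ is consistent in $\dot H^s$ at every $(f,g)\in\dot H^s\times\dot H^{s+2}$, for every design with $N\varepsilon^{\nu_0}/\log(1/\varepsilon)\to\infty$.*

The support is taken in $\dot H^s$, and consistency in $\dot H^s$ forces $f$ to lie in it. Hence a fixed prior on $\dot H^s$ that is consistent in $\dot H^s$ for all pairs and all designs exists exactly when $d=1$. Consistency in $\dot H^{-2}$ only means learning $\mathbb Eu(\cdot,T)$ in $L^2$, so (ii) is not caused by the ill-posedness of the source problem.

The mechanism is as follows. Suppose that a tiny high-frequency part of $f$ is aligned with the corresponding part of $g$, and that the prior finds it implausible. The posterior explains it by a large increment of $w$ just before time $T$. It then subtracts the effect of this fictitious increment from the low frequencies, which were observed accurately.

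Posterior contraction in linear inverse problems is known for commuting operators [6], for non-conjugate priors in white noise [7], and for non-commuting operators under comparison conditions [8, 9]. Those conditions are not available for the covariance of (1.1) as $\varepsilon\to0$. Inconsistent priors can be constructed in inverse problems [10], and all i.i.d. priors from a class fail in a variance estimation problem [11]. The use of Baire category goes back to Freedman [12], in whose model some priors are consistent everywhere.

The closest ideas are those of Robins and Ritov [13] and of Ritov, Bickel, Gamst and Kleijn [14]. From them we take the device of aligning the unknown, through random signs, with a known function that the prior ignores. In the sampling model of [13], that function drops out of the likelihood and harm comes from ignoring it. Here $g$ enters the likelihood and harm comes from using it. We know of no earlier result for (1.1) that covers all priors or identifies a threshold.

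Section 2 sets up the posterior. Section 3 proves the negative statements and Section 4 the positive ones. Section 5 answers Q3, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Mild solution and observed data

Let $(\lambda_k,\varphi_k)$ be the orthonormal eigensystem of $L=-A$. Write $v_k=(v,\varphi_k)$, $\|v\|_q^2=\sum_k\lambda_k^qv_k^2$ and $\|v\|=\|v\|_0$. For an index set $B$, let $v_B$ be the corresponding projection of $v$. We use Weyl's law in the weak form [15, §17.5]

$$
\#\{k:\lambda_k\le\lambda\}=c_W\lambda^{d/2}\big(1+O(\lambda^{-1/4})\big).\tag{2.1}
$$

Put $e_k(t)=e^{-\lambda_kt}\in L^2(0,T)$. The mild solution satisfies

$$
u_k(T)=e^{-\lambda_kT}u_{0,k}+\rho_kf_k+g_k\int_0^Te_k(T-t)\,dw(t),\qquad \rho_k=\int_0^Te_k(T-t)R(t)\,dt\asymp\lambda_k^{-1}.
$$

After subtraction of the known first term, the sample mean has coefficients

$$
Y_k=\theta_k+N^{-1}g_kW(e_k)+\varepsilon\zeta_k,\qquad \theta_k=\rho_kf_k .\tag{2.2}
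$$

Here $W$ is an isonormal process on $L^2(0,T)$, and the $\zeta_k$ are independent standard normal variables, independent of $W$.

The map $f\mapsto\theta$ is an isomorphism from $\dot H^s$ onto $\dot H^{s+2}$. We therefore transfer all priors to $\theta$ and set

$$
p=s+2,\qquad r=q+2,\qquad \ell=\varepsilon^{-4/(d+2r)}.
$$

With this notation,

$$
N\varepsilon^\nu=N\varepsilon\,\ell^{(p+1)/2},\qquad \varepsilon^2\ell^{\,r+d/2}=1.\tag{2.3}
$$

### 2.2 Bayesian inversion method

The noise in (2.2) has covariance $\Sigma_{jk}=N^{-2}g_jg_k\langle e_j,e_k\rangle+\varepsilon^2\delta_{jk}$, which is bounded and boundedly invertible. By the Cameron–Martin formula,

$$
\Pi_\varepsilon(d\theta'\mid Y)\propto\exp\Big(\langle\Sigma^{-1}\theta',Y\rangle-\tfrac12\langle\Sigma^{-1}\theta',\theta'\rangle\Big)\,\Pi_\varepsilon(d\theta').
$$

Let $\mathcal R_\varepsilon(\theta,g)=\mathbb E_{\theta,g}\int\min\{1,\|\theta'-\theta\|_r\}\,\Pi_\varepsilon(d\theta'\mid Y)$.

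**Lemma 2.1.** *For fixed $\varepsilon$, the function $\mathcal R_\varepsilon$ is continuous on $\dot H^p\times\dot H^p$.*

*Proof.* Given $W$, the data are a shift of white noise by an element of $\ell^2$. Thus $Y$ has a positive density with respect to white noise. The $L^1$ distance between the densities at $(\theta,g)$ and $(\tilde\theta,\tilde g)$ is at most
$$\varepsilon^{-1}\big(\|\theta-\tilde\theta\|+N^{-1}\lambda_1^{-1/2}\|g-\tilde g\|\big).$$
The numerator and denominator in Bayes' formula for the posterior loss are therefore $L^1$-continuous in $(\theta,g)$. Their ratio is bounded and continuous in probability, and it is integrated against an $L^1$-continuous density. ∎

For a prior $\mathcal N(0,\mathcal V)$, put $\mathcal A=\mathcal V(\mathcal V+\Sigma)^{-1}$. The posterior is Gaussian, with mean $\hat\theta=\mathcal AY$ and covariance
$$\Gamma=(1-\mathcal A)\mathcal V=(1-\mathcal A)\mathcal V(1-\mathcal A)^*+\mathcal A\Sigma\mathcal A^*.$$
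Thus $\operatorname{Cov}\hat\theta\le\Gamma$, and $\Gamma$ is dominated by both $\mathcal V$ and $\Sigma$. With $\bar\theta=\mathbb E\hat\theta$ we obtain

$$
\mathbb E\int\|\theta'-\theta\|_r^2\,\Pi(d\theta'\mid Y)\le\|\bar\theta-\theta\|_r^2+2\sum_k\lambda_k^r\Gamma_{kk},\qquad \Gamma_{kk}\le\min\{\mathcal V_{kk},\Sigma_{kk}\}.\tag{2.4}
$$

For a fixed Gaussian prior on $\dot H^r$, the last sum tends to zero by dominated convergence. A nonzero prior mean only shifts $\hat\theta$ by a deterministic vector.

## 3. Instability of Bayesian inversion

### 3.1 A sign-reversal criterion

Fix $\theta^0$ and $g^0\ne0$ with finite eigenfunction expansions. The model does not depend on the basis chosen in each eigenspace. We may therefore write $g^0=\sum_{j\in I}g^0_j\varphi_j$, where all $g_j^0\neq0$ and the $\lambda_j$, $j\in I$, are distinct.

A *block* is a set $B$ of $n$ indices with $\lambda\le\lambda_k\le2\lambda$. We always have $\lambda\to\infty$, so $B$ eventually misses the expansions of $\theta^0$ and $g^0$. For $b\in\mathbb R^B$, put $g^\pm=g^0\pm b$ and define

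$$
G:L^2(0,T)\to\mathbb R^B,\quad (Gv)_k=N^{-1}b_k\langle e_k,v\rangle,\qquad P=G^*(GG^*+\varepsilon^2)^{-1}G .
$$

We write $GW$ for the vector $(N^{-1}b_kW(e_k))_{k\in B}$.

Let $X=Y_{I^c}$. Under the parameters $(\theta',g^\pm)$, its law is that of $\theta'_{I^c}+GW+\varepsilon\zeta_{I^c}$, *for both signs*. Hence the posterior $\pi$ given $X$ alone is the same for $g^+$ and $g^-$.

Given $X$, the vector $Y_I$ is Gaussian with mean $(\theta'_j\pm g_j^0m_j(\theta'))_{j\in I}$ and covariance $V$, where

$$
\begin{aligned}
m_j(\theta')&=N^{-1}\big\langle e_j,G^*(GG^*+\varepsilon^2)^{-1}(X_B-\theta'_B)\big\rangle,\\
V_{ij}&=N^{-2}g^0_ig^0_j\langle e_i,(1-P)e_j\rangle+\varepsilon^2\delta_{ij}.
\end{aligned}\tag{3.1}
$$

The following condition says that arbitrarily small perturbations can force $m_j$ to be close to a nonzero constant.

**Definition 3.1.** The priors satisfy *condition (D)* at $(\theta^0,g^0)$ if the following holds. Let $\tau\in(0,1]$, $\varrho>0$ and $K>\|\theta^0\|_r$. Suppose that $\mathcal K=\{\|\theta'\|_r\le K\}$ has positive prior mass for small $\varepsilon$, and condition the priors on $\mathcal K$. Then, along some sequence $\varepsilon\to0$ with $N\varepsilon\to0$, there are blocks $B$ and random elements $b\in\mathbb R^B$ and $\vartheta\in\dot H^p$, independent of $(W,\zeta)$, such that:

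- **(D1)** $\vartheta_I=0$, $\|b\|_p\le\varrho$ and $\|\vartheta-\theta^0_{I^c}\|_p\le\varrho$.
- **(D2)** $\langle e_j,Pe_j\rangle\to0$ for $j\in I$, uniformly in $b$.
- **(D3)** If $X=\vartheta+GW+\varepsilon\zeta_{I^c}$, then for every $\eta>0$,
$$
N^{-2}\log\pi(\mathcal B_\eta)\to-\infty\ \text{ in probability},\qquad \mathcal B_\eta=\{\theta':\max_{j\in I}|m_j(\theta')-\tau|>\eta\}.
$$

**Proposition 3.2.** *Let $\mathcal O\subset\dot H^p$ be closed. Suppose that (D) holds at all pairs of finite expansions with $\theta^0\in\mathcal O$ and $g^0\ne0$. Then the set*
$$\mathcal S=\{(\theta,g)\in\mathcal O\times\dot H^p:\mathcal R_\varepsilon(\theta,g)\to0\}$$
*is meagre in $\dot H^p\times\dot H^p$.*

*Proof.* **Step 1: uniform consistency near two points.** By Lemma 2.1, $\mathcal S$ is Borel. Suppose it is not meagre. Then it is comeagre in some nonempty open set $O$, and $O\subset\mathcal O\times\dot H^p$.

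Choose $\tau\in(0,1]$, $c_0>0$ and a nonempty open set $O'\subset O$ on which $\|g\|\ge c_0$ and $(\theta\pm\tau g,g)\in O$. Choose $\eta_0\in(0,1)$ such that $\|v\|_r\le2\eta_0$ implies $\|v\|\le\tau c_0/2$. The increasing closed sets
$$E_i=\{(\theta,g):\mathcal R_\varepsilon(\theta,g)\le\eta_0/8\ \text{ for all }\varepsilon\le1/i\}$$
cover $\mathcal S$. By Baire's theorem, the union of their interiors is dense in $O$.

The maps $(\theta,g)\mapsto(\theta\pm\tau g,g)$ are homeomorphisms. Hence there are an index $i$ and a pair of finite expansions $(\theta^0,g^0)\in O'$ such that both points $(\theta^0\pm\tau g^0,g^0)$ are interior to $E_i$.

Choose $\varrho$ so small that $E_i$ contains all $(\theta,g)$ with $\|\theta-\theta^0\mp\tau g^0\|_p\le2\varrho$ and $\|g-g^0\|_p\le\varrho$. Require also that $\|v\|_p\le2\varrho$ implies $\|v\|_r\le\eta_0$. Put
$$U_\pm=\{\theta':\|\theta'-\theta^0\mp\tau g^0\|_r\le2\eta_0\}.$$
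Then

$$
\pm\langle g^0,\theta'-\theta^0\rangle\ge\tau c_0^2/2\quad\text{on }U_\pm.\tag{3.2}
$$

Take $K>\|\theta^0\|_r$ with $U_\pm\subset\mathcal K$. This ball has positive prior mass for $\varepsilon\le 1/i$, by the definition of $E_i$. Take $b$ and $\vartheta$ from (D).

**Step 2: two experiments with the same $X$.** The matrix $V_0=(g^0_jg^0_k\langle e_j,e_k\rangle)_{j,k\in I}$ is positive definite, because distinct exponentials are linearly independent. Fix $\omega>0$ with $\|\omega V_0g^0\|_p\le\varrho$, and define

$$
\theta^\pm=\theta^0_I\pm(\tau g^0-\omega V_0g^0)+\vartheta,\qquad Y^\pm_k=\theta^\pm_k\pm N^{-1}g^\pm_kW(e_k)+\varepsilon\zeta_k .
$$

Given $(b,\vartheta)$, the data $Y^\pm$ follow (2.2) with parameters $(\theta^\pm,g^\pm)\in E_i$. Both data sets have the same component $X$, namely the one in (D3).

Let $\Pi^\pm$ be the two posteriors. By Markov's inequality, with probability at least $1/2$,

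$$
\Pi^+(U_+)\ge\tfrac12\quad\text{and}\quad\Pi^-(U_-)\ge\tfrac12.\tag{3.3}
$$

Conditioning the prior on $\mathcal K$ preserves (3.3), and we do so from now on.

**Step 3: contradiction.** By (3.1), $\Pi^\pm\propto e^{-\Phi_\pm/2}\pi$, where
$$\Phi_\pm=\langle V^{-1}v^\pm,v^\pm\rangle,\qquad v^\pm_j=Y_j^\pm-\theta'_j\mp g_j^0m_j(\theta').$$
By (D2) and $N\varepsilon\to0$, we have $N^2V\to V_0$. Also $Y_I^\pm-\theta_I^\pm\to0$ in probability. For $\eta\le1$, uniformly on $\mathcal K\setminus\mathcal B_\eta$, it follows that
$$v^\pm=-(\theta'_I-\theta^0_I\pm\omega V_0g^0)+O(\eta)+o_{\mathbb P}(1).$$
Consequently, on this set and with probability tending to one,

$$
0\le\Phi_\pm\le CN^2,\qquad \Phi_+-\Phi_-=N^2\big(4\omega\langle g^0,\theta'-\theta^0\rangle+O(\eta)+o_{\mathbb P}(1)\big).
$$

The first bound and (D3) give $\Pi^\pm(\mathcal B_\eta)\le e^{CN^2}\pi(\mathcal B_\eta)/(1-\pi(\mathcal B_\eta))\to0$ in probability.

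Fix $\eta$ small. By (3.2), $\Phi_\pm\ge\Phi_\mp+cN^2$ on $U'_\pm=U_\pm\setminus\mathcal B_\eta$, for some $c>0$. The normalizing constants cancel in the product, and we get

$$
\Pi^+(U_+')\,\Pi^-(U_-')\le e^{-cN^2}\,\Pi^-(U_+')\,\Pi^+(U_-')\le e^{-cN^2}
$$

with probability tending to one. This contradicts (3.3). ∎

Both verifications of (D) use the function

$$
h=\frac{N\tau}{n}\sum_{k\in B}\lambda_ke_k,\qquad H=\|h\|_{L^2(0,T)} .
$$

Since $\langle e_j,e_k\rangle=(1-e^{-(\lambda_j+\lambda_k)T})/(\lambda_j+\lambda_k)$, we have

$$
N^{-1}\langle e_j,h\rangle\to\tau\ \ (j\in I),\qquad \frac\tau4\le N^{-1}\langle e_k,h\rangle\le\tau\ \ (k\in B),\qquad H^2\asymp N^2\lambda .\tag{3.4}
$$

Constants below may depend on $\tau$, $K$ and $g^0$, but not on $\varepsilon$.

### 3.2 Priors that depend on the noise level

*Proof of Theorem 1.1(ii).* We verify (D) at every pair of finite expansions with $g^0\neq0$, and apply Proposition 3.2 with $\mathcal O=\dot H^p$.

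**Step 1: the perturbation.** Pass to a sequence on which $N\varepsilon^\nu\to0$. By (2.3), we can choose $\lambda$ with
$$\lambda/\ell\to\infty,\qquad \kappa^2:=N\varepsilon\lambda^{(p+1)/2}\to0.$$
In particular, $N\varepsilon\to0$. Let $B=\{k:\lambda\le\lambda_k\le2\lambda\}$, so that $n\asymp\lambda^{d/2}$. With independent uniform signs $\gamma_k$, set

$$
b_k=\kappa\varepsilon N\sqrt{\lambda/n}\;\gamma_k,\qquad \vartheta=\theta^0_{I^c}+\frac{\tau\varepsilon N}{\kappa\sqrt{n\lambda}}\sum_{k\in B}\lambda_k\gamma_k\varphi_k .
$$

Then $\|b\|_p=O(\kappa^3)$ and $\|\vartheta_B\|_p=O(\kappa)$, which gives (D1). Direct calculation gives

$$
\varepsilon^{-2}G^*\vartheta_B=h,\qquad \|\vartheta_B\|\le C\varepsilon H/\kappa,\qquad \|G\|_{HS}\le\kappa\varepsilon,\qquad\|Ge_j\|\le\kappa\varepsilon/\sqrt\lambda .
$$

Hence $|\langle e_j,Pv\rangle|\le\varepsilon^{-2}\|Ge_j\|\|Gv\|\le\kappa^2\lambda^{-1/2}\|v\|$ for all $v\in L^2(0,T)$. This gives (D2).

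**Step 2: reduction of (D3).** Use the Hilbert norm $\|v\|_*=\|e^{\lambda t/2}v\|_{L^2(0,T)}$. We have $\|e_k\|_*\le\lambda^{-1/2}$ for $k\in B$, and $|\langle e_j,v\rangle|\le\lambda^{-1/2}\|v\|_*$. Put

$$
x=\varepsilon^{-2}G^*X_B,\qquad z=z(\theta')=\varepsilon^{-2}G^*\theta'_B,\qquad Q=1-P=(1+\varepsilon^{-2}G^*G)^{-1}.
$$

The Hilbert–Schmidt norm of $G^*$ into the weighted space is at most $\kappa\varepsilon$. Thus $x-h=\varepsilon^{-2}G^*(GW+\varepsilon\zeta_B)$ tends to zero in probability in $\|\cdot\|_*$.

Since $Nm_j=\langle e_j,Q(x-z)\rangle$, (3.4) yields

$$
|m_j(\theta')-\tau|\le C\|z\|_*/H+o_{\mathbb P}(1),
$$

uniformly in $\theta'$. As $H^2/N^2\to\infty$, it suffices to prove that for every $\delta>0$,

$$
\pi\{\|z\|_*>\delta H\}\le e^{-H^2}\quad\text{with probability tending to one.}\tag{3.5}
$$

Let $\pi_0$ be the posterior computed from $X$ as if $b=0$. As a function of $X$, it does not involve $\gamma$. The identity $(GG^*+\varepsilon^2)^{-1}=\varepsilon^{-2}-\varepsilon^{-4}GQG^*$ shows that

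$$
\pi\propto\Psi\,\pi_0,\qquad \Psi=\exp\big(-\langle Qx,z\rangle+\tfrac12\langle Qz,z\rangle\big).
$$

**Step 3: $\pi_0$ cannot align with the signs.** Write $z=\sum_{k\in B}\gamma_kz_k$, where the $z_k$ depend on $\theta'$ but not on $\gamma$. On $\mathcal K$,

$$
\sum_k\|z_k\|_*^2\le\frac{\kappa^2\|\theta'_B\|^2}{n\varepsilon^2}\le\kappa^2\sigma^2,\qquad \sigma^2:=\frac{K^2\lambda^{-r}}{n\varepsilon^2}\asymp(\ell/\lambda)^{r+d/2}\to0 .
$$

For vectors in a Hilbert space with $\sum\|z_k\|^2\le S^2$, we have
$$\mathbb E_\gamma\exp\Big(\Big\|\sum\gamma_kz_k\Big\|^2\Big/4S^2\Big)\le\sqrt2.$$
Indeed, let $\xi$ be standard Gaussian on their span. The left side equals $\mathbb E_\xi\mathbb E_\gamma\exp(\langle\xi,z\rangle/\sqrt2S)$. This is at most $\mathbb E_\xi\exp(\sum\langle\xi,z_k\rangle^2/4S^2)$, which is at most $\sqrt2$ by convexity.

Define
$$J(X,\gamma)=\int\exp\big(\|z\|_*^2/4\kappa^2\sigma^2\big)\,d\pi_0.$$
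Let $\mathbb P_0$ be the law of $(X,\gamma)$ when $X=\theta^0_{I^c}+\varepsilon\zeta_{I^c}$. Under it, $X$ is independent of $\gamma$, so $\mathbb E_0J\le\sqrt2$.

Let $\mathbb P_1$ be the law when $X=\vartheta+\varepsilon\zeta_{I^c}$. Then
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=e^{\|\vartheta_B\|^2/\varepsilon^2}\le e^{CH^2/\kappa^2}.$$
By the Markov and Cauchy–Schwarz inequalities, $\mathbb P_1\{J>e^{C_1H^2/\kappa^2}\}\to0$ for $C_1=C+1$.

The actual law of $(X,\gamma)$ is within total variation distance $\mathbb E\|GW\|/\varepsilon\le\kappa$ of $\mathbb P_1$. So, with probability tending to one,

$$
J\le e^{C_1H^2/\kappa^2},\qquad\|x\|\le2H .
$$

**Step 4: proof of (3.5).** On this event, Jensen's inequality gives $\int\|z\|_*^2\,d\pi_0\le4C_1\sigma^2H^2$. A second application gives
$$\int\Psi\,d\pi_0\ge e^{-C\sigma H^2}\ge e^{-H^2}.$$
On $\{\|z\|_*>\delta H\}$, we have
$$\log\Psi\le(2/\delta+1/2)\|z\|_*^2\le\|z\|_*^2/8\kappa^2\sigma^2$$
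for small $\varepsilon$. Therefore

$$
\int_{\|z\|_*>\delta H}\Psi\,d\pi_0\le J\exp\Big(-\frac{\delta^2H^2}{8\kappa^2\sigma^2}\Big)\le e^{-2H^2}
$$

for small $\varepsilon$, because $\sigma\to0$. This proves (3.5). ∎

### 3.3 Fixed priors

Now $r=0$, and the loss gives no useful bound on the high frequencies. We use instead that a fixed prior on $\dot H^p$ has small tails. The block must have at least order $\lambda$ elements, which is possible exactly when $d\ge2$.

*Proof of Theorem 1.2(ii).* We verify (D) for $\theta^0\in\operatorname{supp}\Pi$, and apply Proposition 3.2 with $\mathcal O=\operatorname{supp}\Pi$.

**Step 1: choice of scales.** Put $x_0=1/(64d)$. Among the indices with $\lambda\le\lambda_k\le(1+x_0)\lambda$, keep every $\lceil\lambda^{d/2-1}/N^2\rceil$-th one, and call this set $B$. Then $n\asymp\min\{\lambda^{d/2},N^2\lambda\}$, so $c\lambda\le n\le CN^2\lambda$.

Write $x_k=\lambda_k/\lambda-1$. By (2.1), every interval $E\subset[0,x_0]$ satisfies

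$$
\#\{k\in B:x_k\in E\}\le n\big(\tfrac32|E|/x_0+C\lambda^{-1/4}\big).\tag{3.6}
$$

We claim that, along a sequence $\varepsilon\to0$, we can choose $\lambda$ and $\delta\to0$ such that

$$
\begin{gathered}
\delta^2\lambda\to\infty,\qquad N\varepsilon\to0,\qquad N^2\lambda=o\big(n\log(1/\delta)\big),\\
\varepsilon\sqrt n\,\lambda^{p/2}\asymp\delta^2,\qquad\Pi\{\|\theta'_B\|>\varepsilon\sqrt n\}\to0 .
\end{gathered}\tag{3.7}
$$

Suppose $d\ge3$. Take a sequence on which $N\varepsilon^{\nu_0}\to0$. For fixed $\delta$, define $\lambda$ by $N\varepsilon\lambda^{(p+1)/2}=\delta^2$. Then $N\varepsilon\to0$ and $\lambda^{d/2-1}/N^2\to\infty$, so $n\asymp N^2\lambda$. The last condition in (3.7) holds because the tail of each $\theta'\in\dot H^p$ tends to zero in $\dot H^p$. Letting $\delta\to0$ slowly gives (3.7).

Suppose $d=2$, so that $n\asymp\lambda$. Put $T_i=\sum_{2^i\le\lambda_k<2^{i+1}}\lambda_k^p\theta_k'^2$. By concavity and dominated convergence,

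$$
\frac1m\sum_{i=m}^{2m-1}\int\min\{1,iT_i\}\,d\Pi\le\int\min\Big\{1,2\sum_{i\ge m}T_i\Big\}\,d\Pi\to0 .
$$

Thus $iT_i\to0$ in $\Pi$-probability along a subsequence. On it, take $\lambda=2^i$, $\delta=i^{-1/4}$ and $\varepsilon=\delta^2\lambda^{-(p+1)/2}$. The hypothesis on the design gives $N^2=o(\log i)$, and (3.7) follows.

**Step 2: the perturbation.** Condition $\Pi$ on $\mathcal K$, which preserves (3.7). The set $U=\{\|\theta'-\theta^0\|_p<\varrho/2\}$ has positive mass. Let the $\gamma_k$ be independent and uniform on $[1,2]$, and let $\theta''\sim\Pi(\cdot\mid U)$ be independent of them. Set

$$
b_k=\varepsilon\gamma_k/\delta,\qquad\vartheta=\theta''_{I^c}+Gh .
$$

By (3.4) and (3.7), $\|Gh\|_p\le\|b\|_p\le C\delta$. This gives (D1).

We have $\|P^{1/2}v\|\le\min\{\|v\|,\|Gv\|/\varepsilon\}$. Split $e_j$ at time $t_0=\lambda^{-1}\log(1/\delta)$. Use the first bound on the part before $t_0$, and the second on the part after it. This gives

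$$
\sigma_j:=\|P^{1/2}e_j\|\le\sqrt{t_0}+\frac{2\sqrt n}{N\lambda}\le C\sqrt{\frac{\log(1/\delta)}\lambda},\tag{3.8}
$$

which proves (D2).

Next, $h=G^*y$ with $y_k=N^2\tau\lambda_k/(nb_k)$, and $\varepsilon\|y\|\le C\delta N^2\lambda/\sqrt n$. Since $(1-P)G^*=\varepsilon^2G^*(GG^*+\varepsilon^2)^{-1}$,
$$|\langle e_j,(1-P)h\rangle|\le\varepsilon\sigma_j\|y\|\le CN\delta\log(1/\delta).$$
Together with (3.4), this yields, uniformly in $\gamma$,

$$
\langle e_j,Ph\rangle=N(\tau+o(1)).\tag{3.9}
$$

**Step 3: a reference law.** Under $\mathbb P$, let $\theta'\sim\Pi$, $\gamma$, $W$ and $\zeta$ be independent, and let $X=\theta'_{I^c}+GW+\varepsilon\zeta_{I^c}$. Then $\pi$ is the conditional law of $\theta'$ given $(X,\gamma)$. The law of $(X,\gamma)$ in (D3) is its law under

$$
d\mathbb Q=\Pi(U)^{-1}\mathbf 1_U(\theta')\,e^{W(h)-H^2/2}\,d\mathbb P .
$$

Let $\mathcal T=\{\|X_B-Gh\|\le3\varepsilon\sqrt n\}$, an event determined by $(X,\gamma)$. We have $\mathbb Q(\mathcal T)\to1$, by (3.7) and the bound $\|G\|_{HS}^2\le C\varepsilon^2n/(\delta^2N^2\lambda)=o(\varepsilon^2n)$.

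We claim that, with $\delta_1=C_1\delta^{1/10}$ for a suitable constant $C_1$,

$$
\mathbb P\big(\mathcal T,\ |W(h)-H^2|>\delta_1H^2\big)\le Ce^{-H^2}.\tag{3.10}
$$

To prove this, let $\psi_i(t)=(-\lambda t)^ie^{-\lambda t}/i!$, so that $\|\psi_i\|^2\le1/\lambda$. For $x\in[0,x_0]$, define
$$\Delta(x)=\sum_{i\ge0}\Delta_ix^i,\qquad \Delta_i=N^{-1}\big(W(\psi_i)-\langle\psi_i,h\rangle\big).$$
Then $N\Delta(x_k)=W(e_k)-\langle e_k,h\rangle$. Outside an event of probability $Ce^{-H^2}$, Gaussian tail bounds give $|W(\psi_i)|\le2(i+1)H/\sqrt\lambda$ for all $i$. In that case $|\Delta_i|\le C(i+1)$. We distinguish two cases, which depend only on $W$.

*Case 1: $|\Delta(x_k)|>\sqrt\delta$ for at least $n/2$ indices $k\in B$.* We have
$$(X_B-Gh)_k/\varepsilon=\gamma_k\Delta(x_k)/\delta+\theta_k'/\varepsilon+\zeta_k.$$
Condition on $(\theta',W,\zeta)$. For each of these indices, the expectation over $\gamma_k$ of $\exp(-(X_B-Gh)_k^2/\varepsilon^2)$ is at most $\int e^{-\xi^2}d\xi\cdot\sqrt\delta\le2\sqrt\delta$. Hence the conditional probability of $\mathcal T$ is at most
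$$e^{9n}(4\delta)^{n/4}\le e^{-H^2},$$
by (3.4) and (3.7).

*Case 2: $|\Delta(x_k)|\le\sqrt\delta$ for at least $n/2$ indices.* Let $m=\lfloor\log(1/\delta)/\log1024\rfloor$, so that $32^{-m}\asymp\sqrt\delta$. The Taylor polynomial $\Delta^{(m)}$ differs from $\Delta$ by at most $C32^{-m}$ on $[0,x_0]$. Thus, for a suitable $C'$, the set
$$E=\{x\in[0,x_0]:|\Delta^{(m)}(x)|\le C'32^{-m}\}$$
contains $x_k$ for at least $n/2$ indices. It is a union of at most $m+1=O(\log\lambda)$ intervals, so (3.6) gives $|E|\ge x_0/4$.

Remez's inequality [16, §5.1] states that a polynomial of degree at most $m$ has supremum on $[0,x_0]$ at most $(4x_0/|E|)^m$ times its supremum on $E$. It follows that $\sup|\Delta|\le C2^{-m}\le C\delta^{1/10}$. Hence
$$|W(h)-H^2|=\Big|\frac{N^2\tau}n\sum_{k\in B}\lambda_k\Delta(x_k)\Big|\le\delta_1H^2.$$
This proves (3.10).

**Step 4: proof of (D3).** Under $\mathbb P$, we have $X_B-\theta'_B=GW+\varepsilon\zeta_B$. Given $\gamma$, the pair $(W(h),Nm_j)$ is therefore centred Gaussian. Its second component has variance $\sigma_j^2$, and the covariance is $\langle e_j,Ph\rangle$. By (3.9),
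$$Nm_j=N(\tau+o(1))\,W(h)/H^2+M_j,$$
where, given $\gamma$, $M_j$ is independent of $W(h)$ and has variance at most $\sigma_j^2$.

If $|W(h)-H^2|\le\delta_1H^2$ and $|m_j-\tau|>\eta$, then $|M_j|>\eta N/2$ for small $\varepsilon$. So (3.8) and (3.10) give

$$
\mathbb P(\mathcal T,\ \theta'\in\mathcal B_\eta)\le Ce^{-H^2}+C\exp\Big(-\frac{(1-\delta_1)^2H^2}2-\frac{c\eta^2H^2}{\log(1/\delta)}\Big)\le e^{-H^2/2-3\delta H^2}.
$$

The last step uses $\delta_1\log(1/\delta)\to0$.

Under $\mathbb Q$, $W(h)$ is normal with mean and variance $H^2$, and $\delta H\to\infty$. Changing measure on $\{W(h)\le(1+\delta)H^2\}$ and applying Markov's inequality, we obtain

$$
\mathbb Q\big(\mathcal T,\ \pi(\mathcal B_\eta)>e^{-\delta H^2}\big)\le o(1)+\Pi(U)^{-1}e^{H^2/2+2\delta H^2}\,\mathbb P(\mathcal T,\ \theta'\in\mathcal B_\eta)\to0 .
$$

Finally, $\delta H^2/N^2\asymp\delta\lambda\to\infty$. This proves (D3). ∎

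## 4. Consistent Gaussian priors

The positive results rest on bounds that do not deteriorate with the conditioning of $\Sigma$.

**Lemma 4.1.** *For $\beta\in L^2(D)$, define $\mathcal G:L^2(0,T)\to L^2(D)$ by $(\mathcal Gv)_k=\beta_k\langle e_k,v\rangle$. Put $S=(1+\mathcal G\mathcal G^*)^{-1}$ and $\beta_T=\|e^{-TL}\beta\|$. Then, for all $k$ and all $y\in\dot H^1$,*

$$
\|S\mathcal Ge_k\|_1\le1+\sqrt T\beta_T,\qquad \|Sy\|_1^2\le\|y\|_1^2+\beta_T^2\|y\|^2 .
$$

*Proof.* See Appendix A. ∎

Take the prior $\mathcal N(0,\mathcal V)$ for $\theta$, with $\mathcal V=\operatorname{diag}(\mathsf v_k)$. Put $\Lambda=\mathcal V+\varepsilon^2$, and assume that

$$
\sup_{k,\varepsilon}e^{-T\lambda_k}\Lambda_k^{-1/2}<\infty.\tag{4.1}
$$

Apply Lemma 4.1 with $\beta=N^{-1}\Lambda^{-1/2}g$. Then $\beta_T$ is bounded, and $\mathcal V+\Sigma=\Lambda^{1/2}(1+\mathcal G\mathcal G^*)\Lambda^{1/2}$. With $y=\Lambda^{-1/2}\theta$, we obtain

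$$
\bar\theta=\mathcal V\Lambda^{-1/2}Sy,\qquad \bar\theta_k=\frac{\mathsf v_k}{\Lambda_k}\Big(\theta_k-N^{-1}g_k\langle S\mathcal Ge_k,y\rangle\Big).\tag{4.2}
$$

The first bound in Lemma 4.1 gives $|\langle S\mathcal Ge_k,y\rangle|\le C\|y\|_{-1}$. Hence

$$
\|\bar\theta-\mathcal V\Lambda^{-1}\theta\|_r\le\frac CN\,\|g\|_r\,\|\theta\|_p\,\sup_k(\lambda_k^{p+1}\Lambda_k)^{-1/2},\tag{4.3}
$$

where $C$ may depend on $\|g\|$.

*Proof of Theorem 1.1(i).* By (2.3), we can choose $\ell'$ with $\sqrt\ell\le\ell'=o(\ell)$ and $N\varepsilon\,\ell'^{(p+1)/2}\to\infty$. Let $\mathsf v_k=1$ for $\lambda_k\le\ell'$, and $\mathsf v_k=0$ otherwise.

Then (4.1) holds, and $\mathcal V\Lambda^{-1}\theta\to\theta$ in $\dot H^r$. The supremum in (4.3) is at most $C(1+\varepsilon^{-1}\ell'^{-(p+1)/2})=o(N)$, so $\bar\theta\to\theta$ in $\dot H^r$. Moreover,
$$\sum_k\lambda_k^r\Gamma_{kk}\le CN^{-2}\|g\|_r^2+C\varepsilon^2\ell'^{\,r+d/2}\to0.$$
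Now apply (2.4). ∎

*Proof of Theorem 1.2(iii).* Take $r=p$ and $\mathsf v_k=\lambda_k^{-p-d/2}\log^{-2}(2+\lambda_k)$. By (2.1), this is a prior on $\dot H^p$, and (4.1) holds.

Use $\Lambda_k\ge\mathsf v_k$ for $\lambda_k\le\ell$, and $\Lambda_k\ge\varepsilon^2$ otherwise. The supremum in (4.3) is then at most
$$C\ell^{(d-2)/4}\log\ell\le C\varepsilon^{-\nu_0}\log(1/\varepsilon)=o(N).$$
Since $\mathcal V\Lambda^{-1}\theta\to\theta$ in $\dot H^p$, the claim follows from (2.4). ∎

*Proof of Theorem 1.2(i).* Here $\mathsf v_k=\rho_k^2\lambda_k^{-s-1}\asymp\lambda_k^{-p-1}$. Because $d=1$, we have $\sum\lambda_k^{-1}<\infty$, so this is a prior on $\dot H^p$.

By the second bound in Lemma 4.1 and duality, $S$ is bounded in the norm $\|\cdot\|_{-1}$, uniformly in $\varepsilon$. Thus (4.2) gives
$$\|\bar\theta\|_p\le C\|Sy\|_{-1}\le C\|y\|_{-1}\le C\|\theta\|_p.$$
If $\theta$ has a finite expansion, then $\bar\theta-\theta=-\Gamma\mathcal V^{-1}\theta$. This tends to zero in $\dot H^p$, because $\sum\lambda_k^p\Gamma_{kk}\to0$. The uniform bound extends the convergence to every $\theta\in\dot H^p$, and (2.4) completes the proof. ∎

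This result covers the one-dimensional noise profiles $g=x$ and $g=1/2$ used in [1].

## 5. Variational inference and the weighting formula

For a Gaussian prior, the MAP estimator $\hat f$ is the posterior mean. Consider a Gaussian variational family in which the mean is free, such as the mean-field family. The Kullback–Leibler divergence from a member of the family to the posterior splits into two terms. One is quadratic in the difference of the means, and the other depends only on the covariances. Any minimizer with finite divergence therefore also has mean $\hat f$.

**Corollary 5.1.** *Assume the hypotheses of Theorem 1.2(ii), and let $\Pi$ be Gaussian with full support in $\dot H^s$. For every $(f,g)$ outside a meagre subset of $\dot H^s\times\dot H^{s+2}$, there are $\eta>0$ and a sequence $\varepsilon\to0$ along which*
$$\mathbb P_{f,g}\{\|\hat f-f\|_{-2}>\eta\}\to1.$$
*Along this sequence, every $\dot H^{-2}$ ball centred at $\hat f$ with radius tending to zero has coverage tending to zero.*

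*Proof.* Apply (2.4) with $r=0$. The variance term tends to zero, so an inconsistent posterior has $\limsup\|\bar\theta-\theta\|>0$. Also $\mathbb E\|\hat\theta-\bar\theta\|^2\le\operatorname{tr}\Gamma\to0$. ∎

The weights proposed in [1] converge to those of a scalar covariance. We show that a scalar covariance of the right size removes the obstruction. The arguments are standard ones for tempered posteriors [17] and diagonal models [6].

Put $\bar\sigma^2=2\varepsilon^2+\|g\|^2/(\lambda_1N^2)$, so that $\Sigma\le\bar\sigma^2/2$. Let $\widetilde\Pi$ be the posterior computed with $\bar\sigma^2$ in place of $\Sigma$.

**Proposition 5.2.** *Let $d\ge1$, $s\ge0$ and $g\in L^2$, and fix any design.*

*(i) For every fixed prior on $\dot H^s$, $\widetilde\Pi$ is consistent in $\dot H^{-2}$ at every $f$ in its support.*

*(ii) Let the prior on $\dot H^s$ have independent coefficients $f_k\sim\mathcal N(0,\alpha_k^2)$ with $\alpha_k>0$. Then $\widetilde\Pi$ is a product Gaussian measure, and it is consistent in $\dot H^s$ at every $f\in\dot H^s$.*

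*(iii) In the setting of (ii), let $\tilde f$ be the mean of $\widetilde\Pi$ and $\tilde s^2$ its total variance in $\dot H^s$. If $|f_k|\le K\alpha_k$ for all $k$, then for $\chi\in(0,1)$,*
$$\mathbb P_{f,g}\big\{\|\tilde f-f\|_s^2\le(1+K^2)\tilde s^2/\chi\big\}\ge1-\chi.$$

*Proof.* (i) With $v=\theta'-\theta$, the density of $\widetilde\Pi$ relative to the prior is proportional to
$$\exp\big(\bar\sigma^{-2}(\langle Y-\theta,v\rangle-\|v\|^2/2)\big).$$
The expectation of this expression is at most $e^{-\|v\|^2/4\bar\sigma^2}$. Its prior integral over $\{\|v\|>\eta\}$ is therefore $O_{\mathbb P}(e^{-\eta^2/4\bar\sigma^2})$. By Jensen's inequality, its integral over $\{\|v\|\le\eta/2\}$ is at least
$$\Pi\{\|v\|\le\eta/2\}\exp\big(-\eta^2/8\bar\sigma^2-O_{\mathbb P}(1/\bar\sigma)\big).$$
The ratio of the two integrals tends to zero.

(ii) Let $\mathsf v_k=\rho_k^2\alpha_k^2$. Under $\widetilde\Pi$, the coordinates $\theta'_k$ are independent, with means $\tilde\theta_k=\mathsf v_kY_k/(\mathsf v_k+\bar\sigma^2)$ and variances $\tilde{\mathsf v}_k=\mathsf v_k\bar\sigma^2/(\mathsf v_k+\bar\sigma^2)$. Moreover,
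$$\mathbb E(\tilde\theta_k-\theta_k)^2\le(\tilde{\mathsf v}_k/\mathsf v_k)^2\theta_k^2+\tilde{\mathsf v}_k.$$
Consistency follows by dominated convergence.

(iii) The last expression is at most $(1+K^2)\tilde{\mathsf v}_k$. Multiply by $\lambda_k^s\rho_k^{-2}$, sum over $k$ and apply Markov's inequality. ∎

## 6. Conclusions

For priors chosen without reference to $g$, the three questions have the following answers.

- **Instability (Q1).** The exact posterior can fail, and no choice of prior prevents this below the threshold. A fixed prior can serve all pairs and all designs only in dimension one.
- **Sample size (Q2).** For priors tuned to the noise level, the threshold is $N\asymp\varepsilon^{-\nu}$, with no logarithmic gap. It restricts the design exactly when $d>2+2(s-q)$.
- **Variational inference and weighting (Q3).** With a fixed nondegenerate Gaussian prior, Gaussian variational approximations inherit the failure. A scalar covariance removes it for diagonal Gaussian priors, which supports the reweighting proposed in [1].

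The negative results concern Baire-generic pairs and do not single out a particular profile $g$. They do not cover priors built from $g$, or finite sets of measurement points. We have not settled the boundary case $0<\liminf N\varepsilon^\nu<\infty$. For fixed priors, the range between parts (ii) and (iii) of Theorem 1.2 also remains open.

## Appendix A. Proof of Lemma 4.1

The operator $\mathcal G$ depends continuously on $\beta\in L^2(D)$. By Fatou's lemma, we may assume that $\beta$ has a finite expansion. For $v\in L^2(D)$, put
$$\phi(t)=(\mathcal G^*v)(t)=\sum_k\beta_kv_ke^{-\lambda_kt}.$$
Then $\mathcal G^*Lv=-\phi'$ and $|\phi(T)|\le\beta_T\|v\|$.

For the first bound, take $v=S\mathcal Ge_k$. Then $\|v\|\le\|e_k\|\le\sqrt T$. Also $v=\mathcal Gz$, where $z=(1+\mathcal G^*\mathcal G)^{-1}e_k=e_k-\phi$. Since $\|z\|\le\|e_k\|$ and $\lambda_k\|e_k\|^2\le1/2$,

$$
\|v\|_1^2=\langle\mathcal G^*Lv,z\rangle=\int_0^T(z'+\lambda_ke_k)z\,dt\le\frac{z(T)^2}2+\frac12\le(1+\sqrt T\beta_T)^2 .
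$$

For the second bound, take $v=Sy$, so that $v+\mathcal G\phi=y$ and $\|v\|\le\|y\|$. Pairing this equation with $Lv$ gives

$$
\|v\|_1^2=\langle v,y\rangle_1+\int_0^T\phi'\phi\,dt\le\tfrac12\|v\|_1^2+\tfrac12\|y\|_1^2+\tfrac12\beta_T^2\|y\|^2 .
$$

This proves the lemma. ∎
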